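\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vc}[1]{\mathbf{#1}}
\title{Lempel--Ziv parsing and the von Neumann entropy of canonical ideal
ensembles in one dimension: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Johnson and Suhov: the
Lempel--Ziv parsing of one randomly drawn eigenvector recovers the von Neumann
entropy rate of a canonical ideal Bose or Fermi ensemble on a one-dimensional
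lattice. As in their work, the mode energies are samples of a continuous
function, which for bosons lies strictly above the chemical potential
corresponding to the limiting density. One argument covers both statistics.
It needs no rate of convergence for the particle density, and shows that an
error of any fixed size has exponentially small probability.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a new proof of the main theorem of Johnson and Suhov
\cite{js2}. In \cite{js1}, those authors showed that Lempel--Ziv methods find
the entropy rate of a free quantum gas in the grand canonical ensemble, where
the occupation numbers are independent. In \cite{js2} they treated the
canonical ensemble, where fixing the number of particles destroys this
independence. Both papers explain the physical motivation, so we go directly
to the probabilistic form of the model.

Let $\K=\Z_+=\{0,1,2,\ldots\}$ for bosons and $\K=\{0,1\}$ for fermions. Upper
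signs refer to bosons and lower signs to fermions, and logarithms are natural.
Fix an inverse temperature $\beta>0$, a chemical potential $\mu$ and an energy
function $\omega_\mu(y)=\omega_0(y)-\mu$, $0\le y\le1$. Put
$$a(y)=\beta\omega_\mu(y),\qquad
f(u)=\log\sum_{x\in\K}e^{-ux}=\mp\log(1\mp e^{-u}).$$
The occupation number of mode $y$ has the geometric or two-point law
\begin{equation}\label{eq:law}
p_y(x)=\exp\bigl(-a(y)x-f(a(y))\bigr),\qquad x\in\K,
\end{equation}
whose mean and entropy are
$$l(y)=-f'(a(y))=\frac{1}{e^{a(y)}\mp1},\qquad g(y)=f(a(y))+a(y)l(y).$$
The limiting particle density and von Neumann entropy rate are
$$r=\int_0^1l(y)\,dy,\qquad h=\int_0^1g(y)\,dy.$$

On a lattice of $\ell$ sites, the eigenvectors of the grand canonical density
matrix are labelled by strings $\vc k=(k_0,\ldots,k_{\ell-1})\in\K^\ell$. The
eigenvalues are $\cP_\ell(\vc k)=\prod_jp_{j/\ell}(k_j)=e^{-I(\vc k)}$, where
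\begin{equation}\label{eq:info}
I(\vc k)=\sum_{j=0}^{\ell-1}\bigl[a(j/\ell)k_j+f(a(j/\ell))\bigr].
\end{equation}
Write $\vc K=(K_0,\ldots,K_{\ell-1})$ for a random string with law $\cP_\ell$.
The canonical ensemble with $n_\ell$ particles corresponds to a string
$\vc Y^{(\ell)}$ with law $\cP_\ell(\,\cdot\mid\Omega_\ell)$, where
$$\Omega_\ell=\{\vc k\in\K^\ell:k_0+\cdots+k_{\ell-1}=n_\ell\}.$$
This conditional law does not depend on $\mu$, which is therefore chosen to
match the density.

\begin{assumption}\label{ass:cont}
The function $l$ is continuous on $[0,1]$, with values in $(0,\infty)$ for
bosons and in $(0,1)$ for fermions. Equivalently, $a$ is continuous, and is
strictly positive in the bosonic case.
\end{assumption}

\begin{assumption}\label{ass:dens}
The particle numbers satisfy $n_\ell/\ell\to r$ as $\ell\to\infty$.
\end{assumption}

Both assumptions are in force throughout. They make $\Omega_\ell$ non-empty
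for large $\ell$, and we consider only such $\ell$.

The Lempel--Ziv parsing \cite{zl} cuts a string into words from left to right,
each word being the shortest non-empty continuation that is not an earlier
word. Any remainder at the end counts as a last word, which is the only one
that may be a repeat. Let $C(\vc k)$ be the number of words, and put
$$\widehat h(\vc k)=\frac{\log\ell}{\ell}\,C(\vc k).$$
(Discarding the remainder changes $C$ by at most one, which does not affect
the theorem.)

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:cont} and \ref{ass:dens}, for bosons or fermions
and for every $\epsilon>0$, there is $\gamma>0$ such that
\begin{equation}\label{eq:main}
\pr\left(\bigl|\widehat h(\vc Y^{(\ell)})-h\bigr|>\epsilon\right)
\le e^{-\gamma\ell}\qquad\mbox{for all large }\ell.
\end{equation}
Moreover, $\widehat h(\vc Y^{(\ell)})\to h$ in probability, in mean and almost
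surely. The last statement holds for any joint law of the strings
$\vc Y^{(\ell)}$, including the product law.
\end{theorem}

The three convergence statements, for the product law, form Theorem 1.3 of
\cite{js2}. The hypotheses there imply ours, and include the stronger
condition $n_\ell/\ell-r=o(\ell^{-1/2})$. The proof in \cite{js2}, the only
earlier one that we know, bounds $C$ from above by showing that most
individual words are typical. This uses log-concavity and negative association
of the conditioned variables, and a truncation for bosons. For the lower bound
it appeals to arguments from \cite{shields}, and compares the entropies of the
two ensembles using Newton's inequalities and a local central limit theorem.

We avoid these tools by conditioning only in the last step. The parsing enters
through two deterministic facts.

\begin{lemma}\label{lem:ziv}
Uniformly in $\vc k\in\Omega_\ell$, we have $I(\vc k)=O(\ell)$ and
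$$C(\vc k)\log\ell\le I(\vc k)+o(\ell).$$
\end{lemma}

\begin{lemma}\label{lem:count}
For $1\le c\le\ell$, at most $(n_\ell+\ell)^c$ strings in $\Omega_\ell$ have
exactly $c$ words.
\end{lemma}

The probabilistic input consists of two facts about independent variables.

\begin{lemma}\label{lem:typ}
Given $\epsilon>0$, define the typical set
$\cT_\ell=\{\vc k\in\K^\ell:|I(\vc k)-h\ell|\le\epsilon\ell\}$. There is
$\gamma_0>0$ such that $\cP_\ell(\cT_\ell^{\,c})\le e^{-\gamma_0\ell}$ for all
large $\ell$.
\end{lemma}

\begin{lemma}\label{lem:cost}
We have $\log\cP_\ell(\Omega_\ell)=o(\ell)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\epsilon>0$ and take $\ell$ large. By Lemma \ref{lem:ziv}, no string in
$\Omega_\ell\cap\cT_\ell$ has $\widehat h>h+2\epsilon$. By Lemma
\ref{lem:count}, the number of strings in $\Omega_\ell$ with
$\widehat h<h-2\epsilon$ is at most
$$\ell\,(n_\ell+\ell)^{(h-2\epsilon)\ell/\log\ell}
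=e^{(h-2\epsilon)\ell+o(\ell)}.$$
Those that lie in $\cT_\ell$ each have $\cP_\ell$-probability at most
$e^{-(h-\epsilon)\ell}$. Hence
$$\pr\left(\bigl|\widehat h(\vc Y^{(\ell)})-h\bigr|>2\epsilon\right)
\le\frac{\cP_\ell(\cT_\ell^{\,c})+e^{-\epsilon\ell+o(\ell)}}
{\cP_\ell(\Omega_\ell)}.$$
By Lemmas \ref{lem:typ} and \ref{lem:cost} this is exponentially small. As
$\epsilon$ is arbitrary, we obtain (\ref{eq:main}) and convergence in
probability. The first Borel--Cantelli lemma gives almost sure convergence
under any joint law. Finally, Lemma \ref{lem:ziv} bounds
$\widehat h(\vc Y^{(\ell)})$ by a constant, so it also converges in mean.
\end{proof}

The ideas behind the lemmas are classical; our contribution is to adapt and
combine them for this model. Lemma \ref{lem:ziv} is a version of Ziv's
inequality (see \cite[Section 13.5]{ct} and \cite{pwz}). To allow for the
varying law $p_y$, we borrow from \cite{js1,js2} the division of $[0,1]$ into
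short intervals. Lemma \ref{lem:count} counts the codewords of \cite{zl}, and
comparing such a count with a typical set is the usual converse argument of
source coding \cite[Chapter II]{shields}. Lemma \ref{lem:typ} is an exponential
counterpart of \cite[Proposition 1]{js1}, proved by Chernoff's method
\cite{chernoff}. Conditioning on an event whose probability decays
subexponentially is a standard route to the equivalence of ensembles; see
\cite{lps}, and \cite{cg} for inhomogeneous product measures. Where \cite{cg}
uses a local limit theorem, we use the familiar device of reserving a few
coordinates to meet the constraint exactly.

Section \ref{sec:words} proves Lemmas \ref{lem:ziv} and \ref{lem:count}, and
Section \ref{sec:typ} proves Lemmas \ref{lem:typ} and \ref{lem:cost}. These
proofs use no results from the cited works. Section \ref{sec:ent} recovers the
entropy comparison of \cite{js2} as a by-product.

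\section{Properties of the parsed words}\label{sec:words}

Distinct words of a given length have total probability at most one under any
fixed product law. To use this, we make $p_y$ constant on each of a slowly
growing number of blocks.

\begin{proof}[Proof of Lemma \ref{lem:ziv}]
All estimates below are uniform in $\vc k\in\Omega_\ell$. The functions $a$
and $f\circ a$ are bounded and $\sum_jk_j=n_\ell=O(\ell)$, so (\ref{eq:info})
gives $I(\vc k)=O(\ell)$.

Let $m=\lceil\log\ell\rceil$ and $y_j=\lfloor mj/\ell\rfloor/m$. Then
$|y_j-j/\ell|\le1/m$, and the positions $0,\ldots,\ell-1$ split into $m$
consecutive blocks on each of which $y_j$ is constant. Let $s_i$ be the length
of the $i$th word, and let $q_i$ be the product of $p_{y_j}(k_j)$ over its
positions $j$. By (\ref{eq:law}) and the uniform continuity of $a$ and
$f\circ a$,
\begin{equation}\label{eq:freeze}
-\sum_i\log q_i=I(\vc k)+o(n_\ell+\ell)=I(\vc k)+o(\ell).
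\end{equation}

Set aside the last word and the words that cross a boundary between blocks.
There are at most $m$ of these, and each has $q_i\le1$. The remaining words of
length $s$ in any one block are distinct elements of $\K^s$, and their weights
$q_i$ are their probabilities under a single law on $\K^s$. Thus
$\sum_{i:s_i=s}q_i\le2m$ for every $s$, and
$$\sum_iq_ie^{-s_i/m}\le2m\sum_{s\ge1}e^{-s/m}\le2m^2.$$
Now sum the inequalities $\log x_i\le x_i$, with
$x_i=\ell m^{-3}q_ie^{-s_i/m}$. Since $\sum_is_i=\ell$, the result is
$$C(\vc k)\log\frac{\ell}{m^3}+\sum_i\log q_i-\frac{\ell}{m}
\le\frac{2\ell}{m}.$$
By (\ref{eq:freeze}), $C(\vc k)\log(\ell/m^3)\le I(\vc k)+o(\ell)$. The lemma
follows, because $\log(\ell/m^3)\sim\log\ell$ and $I(\vc k)=O(\ell)$.
\end{proof}

For the count, the fixed particle number is an advantage, since it controls
the letters even when the alphabet is infinite.

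\begin{proof}[Proof of Lemma \ref{lem:count}]
Deleting the final letter of the $i$th word leaves either the empty word or
one of the $i-1$ earlier words. This is also true of a repeated last word. So
there are at most $c!$ ways to specify these prefixes by their indices. The
$c$ final letters are non-negative integers with sum at most $n_\ell$, and so
can be chosen in at most $\binom{n_\ell+c}{c}$ ways. These data determine the
string, and
\[c!\binom{n_\ell+c}{c}=(n_\ell+1)\cdots(n_\ell+c)\le(n_\ell+\ell)^c.
\qedhere\]
\end{proof}

\section{The typical set and the cost of conditioning}\label{sec:typ}

In this section we work only with the independent variables $K_j$.

\begin{proof}[Proof of Lemma \ref{lem:typ}]
For $|t|\le1/2$, independence gives
$\ep e^{tI(\vc K)}=\prod_j\sum_xp_{j/\ell}(x)^{1-t}$. By (\ref{eq:law}) and
convergence of Riemann sums,
$$\frac1\ell\log\ep e^{tI(\vc K)}\longrightarrow
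F(t):=\int_0^1\bigl[f((1-t)a(y))-(1-t)f(a(y))\bigr]\,dy.$$
By Assumption \ref{ass:cont}, the integrand and its $t$-derivative are
continuous in $(t,y)$. At $t=0$ they equal $0$ and $g(y)$ respectively, so
$F(0)=0$ and $F'(0)=h$. We can therefore fix $t\in(0,1/2]$ such that both
$F(t)-th$ and $F(-t)+th$ are at most $t\epsilon/2$. By Markov's inequality,
\[\cP_\ell(\cT_\ell^{\,c})\le e^{-t\epsilon\ell}\,
\ep\left[e^{t(I(\vc K)-h\ell)}+e^{-t(I(\vc K)-h\ell)}\right]
\le e^{-t\epsilon\ell/2+o(\ell)}.\qedhere\]
\end{proof}

To obtain exactly $n_\ell$ particles, we sample most of the string freely and
let a short final segment supply those that are missing.

\begin{proof}[Proof of Lemma \ref{lem:cost}]
Choose $L\in\K$ with $L>\max_yl(y)$; for fermions, $L=1$. By continuity,
$$\theta:=\min\{p_y(x):0\le y\le1,\ x=0,\ldots,L\}>0.$$
Fix $\delta\in(0,1)$, and put $M=\lfloor\delta\ell\rfloor$ and
$D=n_\ell-\sum_{j<\ell-M}K_j$. The variances $l(j/\ell)(1\pm l(j/\ell))$ of
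the $K_j$ are uniformly bounded. So Chebyshev's inequality and Assumption
\ref{ass:dens} give, in probability,
$$\frac DM\longrightarrow\frac1\delta\left(r-\int_0^{1-\delta}l(y)\,dy\right)
=\frac1\delta\int_{1-\delta}^1l(y)\,dy\in(0,L).$$
Hence $\pr(0\le D\le LM)\ge1/2$ for large $\ell$.

Every integer in $[0,LM]$ is the sum of some string in $\{0,\ldots,L\}^M$. The
last $M$ entries of $\vc K$ are independent of $D$, and equal any given such
string with probability at least $\theta^M$. Thus
$\cP_\ell(\Omega_\ell)\ge\theta^M/2$ for large $\ell$, and
$$\liminf_{\ell\to\infty}\frac1\ell\log\cP_\ell(\Omega_\ell)
\ge\delta\log\theta.$$
Since $\cP_\ell(\Omega_\ell)\le1$, letting $\delta\to0$ proves the lemma.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{The entropy rate of the canonical ensemble}\label{sec:ent}

The von Neumann entropy of the canonical density matrix is the Shannon entropy
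$H(\vc Y^{(\ell)})$. Estimating it was a step in the proof in \cite{js2}. We
have not needed that step, but the estimate follows at once from Section
\ref{sec:typ}.

\begin{corollary}
Under Assumptions \ref{ass:cont} and \ref{ass:dens},
$H(\vc Y^{(\ell)})/\ell\to h$.
\end{corollary}

\begin{proof}
We have $H(\vc Y^{(\ell)})=\ep I(\vc Y^{(\ell)})+\log\cP_\ell(\Omega_\ell)$,
and the last term is $o(\ell)$. By Lemmas \ref{lem:typ} and \ref{lem:cost},
$I(\vc Y^{(\ell)})/\ell\to h$ in probability. These variables are uniformly
bounded, so their means also tend to $h$.
\end{proof}

\end{document}
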